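# TRIMMED SORTED INNOVATIONS OF A CONTRACTIVE AUTOREGRESSION ARE ASYMPTOTICALLY I.I.D. IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arrange the $T$ innovations of a nonparametric autoregression in the order of the lagged observations to which they are attached. This permutation depends on the innovations themselves. We prove that, for every $\beta<1$, the first $[\beta T]$ terms of the rearranged sequence are nevertheless asymptotically i.i.d. in total variation. We assume that the autoregression function is a contraction and that the innovations are integrable, with a positive, bounded and continuous density. The result is false for $\beta=1$. Every statistic of these terms therefore behaves as in a regression model, whether or not it involves smoothing or has a limit law. The theorem also covers the smoothed autoregressive bootstrap based on consistent, contractive estimates. That bootstrap is consistent for such a statistic if and only if the corresponding regression bootstrap is. The proof rests on an exact identity for autoregressions run along the cycles of a random permutation.

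*Mathematics Subject Classification.* Primary 62M10; secondary 62G09, 60J05.

*Key words and phrases.* Nonparametric autoregression, induced order statistics, total variation, bootstrap, whitening by windowing, random permutations.

## 1. INTRODUCTION

Nonparametric inference for the model $X_t=m(X_{t-1})+\varepsilon_t$ usually treats the pairs $(X_{t-1},X_t)$ as a regression sample. In a regression with i.i.d. errors independent of the design, the errors remain i.i.d. when the data are sorted by the regressor; see Bhattacharya (1974) for the theory of such induced order statistics. Run tests, cumulative sum tests, nearest neighbor smoothers and multiscale confidence sets all rely on this fact. In an autoregression the argument fails, since the errors generate the design.

The analogy with regression has therefore been justified for one class of statistics after another. Robinson (1983) treated kernel estimators at finitely many points, and the effect he found is known as whitening by windowing (Hart, 1996). Koul and Stute (1999) proved weak convergence of the cumulative sums of the sorted innovations. Neumann and Kreiss (1998) coupled local polynomial estimators with their regression counterparts by Skorokhod embedding. Liu and Wu (2010) found limit laws for maximal deviations, and Cattaneo, Masini and Underwood (2025) gave Gaussian couplings for martingale vectors of growing dimension. All these results concern averages of many innovations. Grama and Neumann (2006) proved local asymptotic equivalence of the two experiments. This compares attainable risks, but does not say that a given statistic has the same law in both models.

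Franke, Kreiss, Mammen and Neumann (2002) set out to make the autoregressive bootstrap available for a wide range of problems. They established its mixing properties, and they paired the original and the bootstrap innovations so that their sums over small intervals of the design are close. They also raised the question of how this bootstrap compares with regression-type resampling in nonparametric problems.

We show that, once the data are sorted, no averaging is needed. Let $m$ be a contraction, and let the innovations be integrable with a positive, bounded and continuous density. Discard an arbitrarily small fixed fraction of the pairs, namely those with the largest regressors. Then the remaining sorted innovations can be coupled with an i.i.d. sequence so that, with probability tending to one, *the two sequences coincide term by term*. The same holds for a smoothed bootstrap process built from consistent, contractive estimates. Hence the two resampling schemes agree to first order for all statistics of these terms at once.

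The result has three limitations. Contraction is stronger than the drift condition of Franke, Kreiss, Mammen and Neumann (2002), and we do not know whether it can be removed. The design enters only through its ordering. Finally, we obtain no rate of convergence, so a second-order comparison of the two bootstraps is not attempted.

Our starting point is a bijection modeled on that of Gessel and Reutenauer (1993) between words and multisets of necklaces. Sorting symbols by their context is also the idea of the transform of Burrows and Wheeler (1994). For finite alphabets, its output is close to a piecewise i.i.d. sequence in relative entropy *per symbol*; see Effros, Visweswariah, Kulkarni and Verdú (2002). Han and Niles-Weed (2024) and Jiao, Wu and Xu (2025) compare permuted samples with product measures, but their permutations are independent of the data. We also use the splitting technique of Nummelin (1978) and Athreya and Ney (1978), and a decomposition of loops into excursions of the kind found in Le Jan (2011).

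## 2. SORTING A MARKOV CHAIN: SUFFICIENT CONDITIONS FOR ASYMPTOTIC INDEPENDENCE

Additivity of the noise plays no role in the proof. We therefore begin with a real Markov chain $\{X_t\}$ with transition density $p(y|x)$, conditional distribution function $F(y|x)$ and conditional quantile function $Q(v|x)$.

**(A1)** The function $p$ is continuous on $\mathbb R^2$, and $0<p(y|x)\le C_0$.

**(A2)** (i) There is $L<1$ such that $|Q(v|x)-Q(v|x')|\le L|x-x'|$ for all $v,x,x'$.

(ii) $\int|y|\,p(y|0)\,dy\le C_0$ and $E|X_0|\le C_0$.

Under (A2) the chain converges in law, from every starting point, to a unique stationary distribution $\pi$ (Diaconis and Freedman, 1999). By (A1), $\pi$ has a positive, bounded and continuous density. We write $F_\pi$ for its distribution function.

The innovations $V_t=F(X_t|X_{t-1})$ are independent and uniform on $(0,1)$. Let $X_{(1)}<\dots<X_{(T)}$ be the ordered values of $X_0,\dots,X_{T-1}$, and put
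$$V_{[i]}=V_t\quad\text{if } X_{t-1}=X_{(i)}.$$
We write $d(P,P')=\sup_A|P(A)-P'(A)|$, and $U^k$ for the uniform distribution on $(0,1)^k$.

The following deterministic fact explains why the $V_{[i]}$ should be nearly independent.

**Lemma 2.1.** *Let $f_1,\dots,f_n:\mathbb R\to\mathbb R$ be Lipschitz with constant $\lambda<1$. For every permutation $\sigma$ of $\{1,\dots,n\}$, the system*
$$Y_{\sigma(i)}=f_i(Y_i),\qquad i=1,\dots,n,\tag{2.1}$$
*has a unique solution. Suppose that each of these solutions has distinct coordinates, and define $\tau$ by $Y_{\tau(1)}<\dots<Y_{\tau(n)}$. Then $\sigma\mapsto\tau$ is a bijection of the symmetric group.*

If the maps are i.i.d. and $\sigma$ is uniform and independent of them, then $\tau$ is independent of the maps. The sorted maps are thus *exactly* i.i.d.

System (2.1) runs the chain around the cycles of $\sigma$, whereas our sample is one open path. We cut both objects into excursions at regeneration points that lie in the discarded part of the design. What then distinguishes them is a stochastically bounded number of points, coming from short cycles and from the two ends of the path. Most of the work consists in showing that these points cannot be detected in the sorted sequence.

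**Theorem 2.1.** *Assume (A1) and (A2). Let $0<\beta<1$ and $k=[\beta T]$. Then*
$$\delta_T:=d\big(\mathcal L(V_{[1]},\dots,V_{[k]}),\,U^k\big)\longrightarrow0 .$$
*The conclusion remains true if the sample of size $T$ comes from a chain with transition density $p_T$, where all these chains satisfy (A1) and (A2) with the same constants and $p_T\to p$ locally uniformly.*

Some trimming is needed even in the simplest case.

**Proposition 2.1.** *If $X_0,X_1,\dots$ are i.i.d. with a positive density, then*
$$\liminf_{T\to\infty} d\big(\mathcal L(V_{[1]},\dots,V_{[T]}),\,U^T\big)>0.$$

**Remark 1.** (i) By a diagonal argument, Theorem 2.1 also holds for $\beta=\beta_T\to1$ sufficiently slowly.

(ii) There is no analogous approximation for the joint law of the $V_{[i]}$ and the exact values $X_{(i)}$. Indeed, with one exception, $Q(V_{[i]}|X_{(i)})$ is again a design point. In a regression with independent design this has probability zero.

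From now on we consider the nonparametric autoregression
$$X_t=m(X_{t-1})+\varepsilon_t,\tag{2.2}$$
where the $\varepsilon_t$ are i.i.d. and independent of $X_0$. Here $Q(v|x)=m(x)+F_\varepsilon^{-1}(v)$, so the next condition implies (A1) and (A2).

**(A3)** $\{X_t\}$ follows (2.2), and

(i) $m$ is Lipschitz with constant $L<1$;

(ii) $\varepsilon_t$ has a positive, bounded and continuous density $p_\varepsilon$;

(iii) $E|\varepsilon_t|+E|X_0|<\infty$.

For the sorted innovations $\varepsilon_{[i]}=F_\varepsilon^{-1}(V_{[i]})$, Theorem 2.1 reads
$$d\big(\mathcal L(\varepsilon_{[1]},\dots,\varepsilon_{[k]}),\,p_\varepsilon^{\otimes k}\big)=\delta_T\to0 .\tag{2.3}$$
Throughout, $k=[\beta T]$ with a fixed $\beta<1$.

## 3. THE AUTOREGRESSIVE BOOTSTRAP AND THE REGRESSION BOOTSTRAP

### 3.1. Equivalence of the two schemes.

Given estimates $\widehat m$ and $\widehat p_\varepsilon$, the autoregressive bootstrap generates
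$$X_t^*=\widehat m(X_{t-1}^*)+\varepsilon_t^*,\qquad t=1,\dots,T,$$
with $\varepsilon_t^*$ drawn independently from $\widehat p_\varepsilon$. Let $\varepsilon^*_{[i]}$ denote these innovations sorted by $X^*_{t-1}$. The regression bootstrap instead attaches independent draws from $\widehat p_\varepsilon$ to a fixed design. Its first $k$ sorted errors have the law $\widehat p_\varepsilon^{\,\otimes k}$.

**(A4)** (i) There are constants $L_0<1$ and $C_1<\infty$ such that, with probability tending to one, $\widehat m$ is $L_0$-Lipschitz, $\widehat p_\varepsilon$ is positive and continuous, and $\int|x|\widehat p_\varepsilon(x)\,dx+E^*|X_0^*|\le C_1$.

(ii) In probability, $\widehat m(x)\to m(x)$ for every $x$, and $\|\widehat p_\varepsilon-p_\varepsilon\|_\infty\to0$.

For a measurable $S:\mathbb R^k\to\mathbb R$, define the errors of the two schemes, each in its own model:
$$\Delta^{\rm AR}_T(S)=\sup_x\big|P^*(S(\varepsilon^*_{[1]},\dots,\varepsilon^*_{[k]})\le x)-P(S(\varepsilon_{[1]},\dots,\varepsilon_{[k]})\le x)\big|,$$
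$$\Delta^{\rm R}_T(S)=\sup_x\big|\widehat p_\varepsilon^{\,\otimes k}(S\le x)-p_\varepsilon^{\otimes k}(S\le x)\big|.$$

**Theorem 3.1.** *Under (A3) and (A4), the following quantities tend to zero in probability:*

(i) $d\big(\mathcal L^*(\varepsilon^*_{[1]},\dots,\varepsilon^*_{[k]}),\,\widehat p_\varepsilon^{\,\otimes k}\big)$;

(ii) $\sup_S|\Delta^{\rm AR}_T(S)-\Delta^{\rm R}_T(S)|$;

(iii) *the total variation distance between the bootstrap law of the rank vector of $(\varepsilon^*_{[1]},\dots,\varepsilon^*_{[k]})$ and the law of the rank vector of $(\varepsilon_{[1]},\dots,\varepsilon_{[k]})$.*

By (ii), consistency of the autoregressive bootstrap for any sequence $S_T$ is equivalent to a statement about product measures. By (iii), it is consistent for all rank statistics of these terms simultaneously.

### 3.2. Estimators that satisfy (A4).

Let $\widetilde m$ be a preliminary estimator, let $L\le L_0<1$, and let $\varphi$ be the standard normal density. Put
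$$\widehat m(x)=\inf_{|y|\le r_T}\{\widetilde m(y)+L_0|x-y|\},\qquad \widehat p_\varepsilon(x)=\frac1{Th}\sum_{t=1}^T\varphi\Big(\frac{x-X_t+\widetilde m(X_{t-1})}h\Big).$$

**Lemma 3.1.** *Assume (A3) with $p_\varepsilon$ uniformly continuous. Let $r_T\to\infty$, $h\to0$ and $Th^2\to\infty$, and suppose that*
$$\sup_{|x|\le r_T}|\widetilde m(x)-m(x)|=o_P(1),\qquad \frac1T\sum_{t=1}^T|\widetilde m(X_{t-1})-m(X_{t-1})|=o_P(h^2).$$
*Then (A4) holds with $X_0^*=0$.*

Both $r_T$ and $1/h$ may grow arbitrarily slowly. For uniform consistency of kernel estimators on growing intervals, see Franke, Kreiss and Mammen (2002).

## 4. APPLICATION TO TESTS, CONFIDENCE SETS AND ESTIMATORS

Let $X_{[i]}=m(X_{(i)})+\varepsilon_{[i]}$ denote the observation that follows $X_{(i)}$ in time.

### 4.1. Permutation tests and confidence sets.

To test a simple hypothesis $m=m_0$, one may compute any statistic of the residuals $X_{[i]}-m_0(X_{(i)})$, $i\le k$, and calibrate it by permuting them.

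**Corollary 4.1.** *Assume (A3).*

(i) *Under the hypothesis, every such permutation test of nominal level $\alpha$ rejects with probability at most $\alpha+\delta_T$.*

(ii) *Let $\varepsilon_t$ have median zero, and let $A\subseteq\{-1,1\}^k$ be nonrandom. The probability that*
$$\big\{g:\ \big(\operatorname{sign}(X_{[i]}-g(X_{(i)}))\big)_{i\le k}\in A\big\}$$
*contains $m$ differs from $2^{-k}\#A$ by at most $\delta_T$.*

The bound depends neither on the statistic nor on $A$. It applies, for instance, to the longest run of signs, and to multiscale statistics in the style of Dümbgen and Spokoiny (2001) with windows down to a single observation. For monotone $m$, it also applies to the sign-based confidence bands of Dümbgen and Johns (2004), computed from the first $k$ sorted pairs.

### 4.2. Strong approximation of estimators.

**Corollary 4.2.** *Assume (A3). On a suitable probability space there are i.i.d. variables $\varepsilon_1',\dots,\varepsilon_k'$ with density $p_\varepsilon$ and the following properties.*

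(i) $P(\varepsilon_{[i]}=\varepsilon_i'\text{ for all }i\le k)\to1$.

(ii) *If $\{X_t\}$ is stationary and $0<\alpha<\beta$, then*
$$\max_{\alpha T\le i\le k}\big|X_{[i]}-m(F_\pi^{-1}(i/T))-\varepsilon_i'\big|=O_P(T^{-1/2}).$$

(iii) *Suppose that $\varepsilon_t$ has mean zero, variance $s^2$ and a finite moment generating function near zero. Let $F_\pi(b)<\beta$ and $N_T(x)=\#\{t\le T:X_{t-1}\le x\}$. Then there is a standard Wiener process $W=W_T$ such that*
$$\sup_{x\le b}\Big|\sum_{t=1}^T\varepsilon_t\,1(X_{t-1}\le x)-sW(N_T(x))\Big|=O_P(\log T).$$

By (i), the stochastic term of a smoother whose weights depend on the ranks $i\le k$ equals its regression counterpart with probability tending to one. This holds for all spans at once.

By (ii), any procedure that is Lipschitz in the maximum norm, uniformly in $T$, agrees up to $O_P(T^{-1/2})$ with the same procedure in a fixed design regression. Running medians and isotonic least squares are examples.

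Part (iii) has the logarithmic error of the Hungarian construction, where Skorokhod embedding gives a fourth root. We do not claim that $W$ is independent of $N_T$.

## 5. PROOFS

*Proof of Lemma 2.1.* System (2.1) is a fixed point equation for a contraction of $(\mathbb R^n,\|\cdot\|_\infty)$, so it has a unique solution. The vector $\xi=(Y_{\tau(r)})_{r\le n}$ satisfies
$$\xi=\operatorname{sort}\big(f_{\tau(1)}(\xi_1),\dots,f_{\tau(n)}(\xi_n)\big).\tag{5.1}$$
Sorting is 1-Lipschitz in the maximum norm, so (5.1) also has a unique solution. Thus $\tau$ determines $\xi$, and hence $Y$. It then determines $\sigma(i)$ as the unique $j$ with $Y_j=f_i(Y_i)$. An injective map of a finite set into itself is bijective. $\square$

We prepare the proof of Theorem 2.1 with a construction and five lemmas, treating the triangular case directly. All objects are built from $p_T$, whose index is suppressed. The only exception is $\pi$, which belongs to the limiting density. Constants do not depend on $T$, which is taken sufficiently large.

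*Random maps.* Fix $a$ with $F_\pi(a)>\beta$, and let $I=(a,a+1]$. Choose $\lambda<1$ and $\gamma>0$ with $\lambda(1-\gamma)>L$. Put
$$w(y)=\gamma\min_{x\in\bar I}p(y|x),\qquad G_x(y)=F(y|x)-\int_{-\infty}^yw(z)\,dz\quad(x\in\bar I).$$
On compact sets, $w$ is bounded away from zero, uniformly in $T$.

A *mark* is a pair $\omega=(B,u)$. Here $u$ has density $p(\cdot|a)$, and $B\in\{0,1\}$ satisfies $P(B=1|u)=w(u)/p(u|a)$. The variable $V(\omega)=F(u|a)$ is uniform. For $x\in\bar I$ define
$$f_\omega(x)=u\ \text{ if }B=1,\qquad f_\omega(x)=G_x^{-1}(G_a(u))\ \text{ if }B=0.$$
For other $x$, let $\bar x$ be the nearest point of $\bar I$ and set $f_\omega(x)=Q\big(F(f_\omega(\bar x)|\bar x)\,\big|\,x\big)$.

By construction, $f_\omega(x)$ has density $p(\cdot|x)$ for every $x$, and
$$f_\omega(x)=Q(V(\omega)|x)\ \text{ for }x\le a,\qquad f_\omega\equiv u\ \text{ on }I\text{ if }B=1.\tag{5.2}$$

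Moreover, $f_\omega$ is $\lambda$-Lipschitz. Only the case $B=0$, $x\in\bar I$ needs checking. With $h=|x'-x|$, (A2)(i) gives $F(y+Lh|x')\ge F(y|x)$. Hence, as $x'\to x$,
$$G_{x'}(y+\lambda h)-G_x(y)\ge\int_{y+Lh}^{y+\lambda h}p(z|x')\,dz-\int_y^{y+\lambda h}w(z)\,dz\ge h\{(\lambda-L-\lambda\gamma)p(y|x)+o(1)\}>0.$$
Likewise $G_{x'}(y-\lambda h)<G_x(y)$. All Dini derivatives of $f_\omega$ on $\bar I$ are therefore bounded by $\lambda$ in absolute value.

*Closed systems.* The *closed system* of size $n$ is the solution $Y$ of (2.1) with $f_i=f_{\omega_i}$, where the marks are i.i.d. and $\sigma$ is uniform and independent of them. We call $i$ a *label* and $Y_i$ its *position*.

**Lemma 5.1.** *Let $S$ be a set of labels. For each $j\in S$, let $t_j$ be either a constant or the position of a specified label outside $S$. Then*
$$P\big(|Y_j-t_j|\le h\text{ for all }j\in S\ \big|\ \sigma\big)\le\big(4C_0h/(1-\lambda)\big)^{\#S}.$$
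*In particular, the positions are almost surely distinct for every $\sigma$.*

*Proof.* Condition also on the marks $\omega_i$ with $\sigma(i)\notin S$, and put $y=(Y_j)_{j\in S}$. Following the cycle of a label $i$ backwards until it meets $S$, we can write $Y_i=\phi_i(y)$. The function $\phi_i$ is determined by the conditioning. It is 1-Lipschitz, and it is $\lambda$-Lipschitz if $i\notin S$. If the cycle avoids $S$, it is constant.

Thus $(t_j)_{j\in S}$ is the image of $y$ under a $\lambda$-contraction. Let $y^\circ$ be the fixed point of this contraction. On the event in question, $\|y-y^\circ\|_\infty\le h/(1-\lambda)$. Consequently
$$|f_{\omega_i}(\phi_i(y^\circ))-y^\circ_{\sigma(i)}|\le2h/(1-\lambda)\quad\text{whenever }\sigma(i)\in S.$$
These events are conditionally independent, and each has probability at most $4C_0h/(1-\lambda)$. $\square$

**Lemma 5.2.** *Let $n=T+O(1)$. In the closed system, replace a bounded number of the maps by nonrandom $\lambda$-Lipschitz maps whose values at $0$ are bounded. Then the positions of any fixed number of distinct labels converge in law to independent variables with distribution $\pi$. The empirical distribution function of all positions converges uniformly to $F_\pi$ in probability. Both statements are uniform in the replacements.*

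*Proof.* Iterating (2.1) gives $|Y_j|\le\sum_{s\ge1}\lambda^{s-1}|f_{\sigma^{-s}(j)}(0)|$, so $E(|Y_j|\mid\sigma)\le C$.

Fix $s$. With probability tending to one, the first $s$ predecessors of the given labels are all distinct and carry unreplaced maps. The positions then differ by at most $C\lambda^s$ in mean from independent copies of the chain run for $s$ steps from $0$. Let $T\to\infty$, using Scheffé's theorem, and then let $s\to\infty$.

The second assertion follows from the first, applied to pairs of labels, and from the continuity of $F_\pi$. $\square$

For a sequence of marks $\omega=(\omega_1,\dots,\omega_n)$, let $\xi(\omega)$ be the solution of
$$\xi=\operatorname{sort}\big(f_{\omega_r}(\xi_r)\big)_{r\le n}.$$
By Lemma 2.1, *the closed system listed in order of position is an i.i.d. sequence $\omega$ together with the positions $\xi(\omega)$*. In this description we call $r$ a *rank*.

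Let
$$R=\{r:\ F_\pi(a)+e_n\le r/n\le F_\pi(a+1)-e_n\}.$$
By Lemma 5.2, we can let $e_n\to0$ so slowly that, with probability tending to one,
$$\xi_r\in[a+n^{-1/2},\,a+1-n^{-1/2}]\quad\text{for all }r\in R.\tag{5.3}$$
All ranks in $R$ exceed $k$, so their marks are not observed. The next lemma shows that small changes of these marks do not feed back to the place where they act.

**Lemma 5.3.** *Let $n=T+O(1)$, fix $D$, and let $Z=Z_n\subset\mathbb R$ be a nonrandom set of bounded cardinality. Let $\omega$ be i.i.d., and write $\xi=\xi(\omega)$ and $\zeta_r=f_{\omega_r}(\xi_r)$. With probability tending to one, uniformly in $Z$, the following holds.*

*Suppose that $\omega'$ arises from $\omega$ by changing $u_r$ to $u_r'$ for $r$ in some set $R'\subseteq R$, where*
$$B_r=1,\qquad \operatorname{dist}(u_r,Z)\le D/n,\qquad |u_r-u_r'|\le D/n\qquad(r\in R').$$
*Then, for all $z\in Z$,*
$$\#\{r:\xi_r(\omega')<z\}=\#\{r\notin R':\zeta_r<z\}+\#\{r\in R':u'_r<z\}.\tag{5.4}$$

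*Proof.* Put $h=2D/((1-\lambda)n)$. Say that a rank $r$ is of generation 1 if $\operatorname{dist}(\xi_r,Z)\le h$. Say that it is of generation $t+1$ if $|\xi_r-\zeta_{r'}|\le h$ for some $r'$ of generation $t$. Fix $s$ and consider two events:

- $E_1$: no rank $r$ of generation at most $s$ has $\operatorname{dist}(\zeta_r,Z)\le h$;
- $E_2$: no position lies within $\lambda^sh$ of $Z$.

(i) *The events (5.3), $E_1$ and $E_2$ imply (5.4).* Define $\xi^0=\xi$ and $\xi^{t+1}=\operatorname{sort}(f_{\omega'_r}(\xi^t_r))_r$. By (5.2) and (5.3), $\|\xi^1-\xi\|_\infty\le D/n$. Therefore
$$\|\xi^t-\xi\|_\infty\le h,\qquad\|\xi(\omega')-\xi^t\|_\infty\le\lambda^th.$$
In particular the ranks in $R'$ stay in $I$, and their images are always $u_r'$.

We claim that $\xi_r^t\ne\xi_r$ only if $r$ is of generation at most $t$. The $r$th order statistic of the images can change only if some image changes, with $\xi_r$ in the closed interval between its old and its new value. If that image belongs to a rank in $R'$, then $r$ is of generation 1. Otherwise it belongs to a rank $r'$ whose position had changed at the preceding step, and $|\xi_r-\zeta_{r'}|\le h$. The claim follows by induction.

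Now let $r\notin R'$, and compare $f_{\omega_r}(\xi_r(\omega'))$ with $\zeta_r$. If $r$ is of generation at most $s$, the difference is at most $h$. By $E_1$, no point of $Z$ is reached or crossed. For the other ranks the difference is at most $\lambda^sh$. Since $\zeta_r$ is itself a position, $E_2$ gives the same conclusion. As $\xi(\omega')$ is the sorted vector of the new images, (5.4) follows.

(ii) *Probabilities.* We compute in the labeled system. Lemma 5.1 gives $P(E_2^c)\le C\lambda^s$, with $C$ independent of $s$.

If $E_1$ fails, take a shortest chain that witnesses this. It consists of distinct labels $i_1,\dots,i_t$, $t\le s$, such that for some $z,z'\in Z$,
$$|Y_{i_1}-z|\le h,\qquad|Y_{i_{j+1}}-Y_{\sigma(i_j)}|\le h\ \ (j<t),\qquad|Y_{\sigma(i_t)}-z'|\le h.\tag{5.5}$$
Fix the labels and $z,z'$. Let $c$ be the number of $j$ with $\sigma(i_j)\in\{i_1,\dots,i_t\}$. A given value of $c$ has probability $O(n^{-c})$.

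Regard the constraints (5.5) as edges of a graph on the labels involved, with one additional vertex representing the constants. For $c=0$ this is a forest with $t+1$ edges. Each identification of two vertices reduces the size of a spanning forest by at most one. There is therefore a spanning forest with at least $t+1-c$ edges.

Root its trees, taking the additional vertex as the root of its own tree, and let $S$ be the set of non-roots. Under (5.5), each $Y_j$ with $j\in S$ is within $(t+1)h$ of the position of its root or of a specified constant. By Lemma 5.1, (5.5) has conditional probability $O(n^{-(t+1-c)})$.

Summing over at most $n^t$ choices of labels gives $P(E_1^c)=O(1/n)$ for fixed $s$. Let $n\to\infty$ and then $s\to\infty$. $\square$

*Configurations.* A *configuration* is a finite multiset of pairs $(x,v)$, in which $v$ is replaced by a blank symbol if $x>a$. For a configuration $\mathcal C$, let $\mathsf O(\mathcal C)$ list the second coordinates of its $k$ leftmost points, in order of position. We also write $\mathsf O(\mu)$ for the image of a measure $\mu$.

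Let $\mathcal I_n$ be the law of the configuration $\{(Y_i,V(\omega_i))\}_{i\le n}$ of the closed system. Since $F_\pi(a)>\beta$, Lemmas 2.1 and 5.2 give
$$d(\mathsf O(\mathcal I_n),U^k)\to0\quad\text{for }n=T+O(1).\tag{5.6}$$

The next lemma is the central step. It allows the positions of the inserted points to be functions of their innovations, as they are on a short cycle.

**Lemma 5.4.** *Fix $l$ and $A$, and let $n=T+O(1)$. Let $c=((x_i,v_i))_{i\le l}$ be random, with a law that may depend on $T$, and independent of $\mathcal C\sim\mathcal I_n$. Suppose that almost surely*
$$-A\le x_i\le a,\qquad A^{-1}\le v_i\le1-A^{-1},\qquad|x_i-x_j|\ge A^{-1}\quad(i\ne j),$$
*and that $(v_1,\dots,v_l)$ has a density bounded by $A$. Then $d(\mathcal L(\mathsf O(\mathcal C\cup c)),U^k)\to0$.*

*Proof.* Constants in this proof may depend on $l$ and $A$, but not on the parameters $\kappa$ and $M$ introduced below.

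Fix $\kappa\ge1$. Obtain $x_i'$ from $x_i$ by subtracting independent uniform variables on $[0,\kappa/n]$. Put
$$c'=((x_i',v_i))_{i\le l},\qquad y_i'=Q(v_i|x_i').$$
The $y_i'$ are bounded, by (A2). Any $j$ of the pairs in $c'$ have a joint Lebesgue density bounded by $A(n/\kappa)^j$.

Given $c'$, form a *modified system* of size $n$ by assigning the marks $(1,y_i')$ to $l$ special labels. The vector $(y_i')$ has a density. Hence the positions are almost surely distinct for every $\sigma$, for almost every $c'$. Let $E$ be the event that all special labels have positions in $I$. By Lemma 5.2,
$$P(E\mid c')\to\pi(I)^l\quad\text{uniformly in }c'.\tag{5.7}$$
Given $c'$, let $\mathcal C'$ be the configuration of the modified system conditioned on $E$. We compare $\mathcal C'\cup c'$ first with a closed system and then with $\mathcal C\cup c$.

(i) *We have $\limsup_T d(\mathcal L(\mathcal C'\cup c'),\mathcal I_{n+l})\le C\kappa^{-1/2}$.*

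On $E$, the $j$th special label is followed in its cycle by a label with position $y_j'$. Insert between them a new label with mark $(0,Q(v_j|a))$, and change the special mark to $(1,x_j')$. By (5.2), the new label has position $x'_j$, innovation $v_j$ and image $y_j'$. All other positions are unchanged. We obtain a solution of (2.1) of size $n+l$ whose configuration is $\mathcal C'\cup c'$. The construction can be reversed.

Let $\psi$ be the density of the $2l$ marks $(1,x_j')$, $(0,Q(v_j|a))$, $j\le l$, with respect to the law of $2l$ independent marks. In the closed system of size $n+l$, for an ordered tuple $\mathbf i=(i_1,\dots,i_l)$ of distinct labels, put
$$H_{\mathbf i}=\psi(\omega_{i_1},\omega_{\sigma(i_1)},\dots,\omega_{i_l},\omega_{\sigma(i_l)})\ 1(Y_{i_1},\dots,Y_{i_l}\in I)$$
if these $2l$ labels are distinct, and $H_{\mathbf i}=0$ otherwise. Let $H$ be the average of the $H_{\mathbf i}$.

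Given the values $\sigma(i_j)$, removing these labels from their cycles leaves a uniform permutation of $n$ labels. By the construction above and (5.7), $EH\to\pi(I)^l$. For the same reason, the law of the configuration under the density $H/EH$ is within $o(1)$ of $\mathcal L(\mathcal C'\cup c')$. It remains to bound the variance of $H$.

The product $H_{\mathbf i}H_{\mathbf i'}$ vanishes if some label is an entry of one tuple and the successor of an entry of the other, because that label would need both $B=1$ and $B=0$.

Suppose that $\mathbf i$ and $\mathbf i'$ are disjoint. Then only the case of $4l$ distinct labels contributes. Change the law of their marks by the two factors $\psi$, and merge each entry with its successor into one label that carries the composed map. Lemma 5.2 gives
$$EH_{\mathbf i}H_{\mathbf i'}\le\pi(I)^{2l}+o(1).$$

Suppose next that the tuples share $j\ge1$ entries. Then they also share the $j$ successors. Drop the indicators and integrate out the marks that are not shared. This bounds $EH_{\mathbf i}H_{\mathbf i'}$ by the supremum of a marginal density of $\psi$ on $j$ pairs of marks. Since $w$ is bounded below on compact sets and $P(B=0|u)\ge1-\gamma$, this supremum is at most $C(n/\kappa)^j$. The proportion of such pairs of tuples is $O(n^{-j})$.

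Thus $\limsup\operatorname{var}(H)\le C/\kappa$, which proves (i).

(ii) *For fixed $\kappa$, the distance between the conditional laws of $\mathsf O(\mathcal C\cup c)$ and $\mathsf O(\mathcal C'\cup c')$ given $(c,c')$ tends to zero, uniformly in $(c,c')$ outside a null set.*

List both systems in order of position. The first becomes an i.i.d. sequence $\omega^1$. By Lemma 2.1, the marks of the unconditioned modified system appear in uniformly random order. By Lemma 5.2, $E$ differs by an event of probability $o(1)$ from the event that all special marks have ranks in $R$. Up to an error $o(1)$, we may therefore represent $\mathcal C'$ by a sequence $\omega^2$ that has the special marks at $l$ random places in $R$ and is otherwise i.i.d.

With probability tending to one, the first $k$ positions of both systems are below $a$. On this event the two outputs are the same function of the first $k$ marks and, respectively, of the insertion ranks
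$$J_i^1=\#\{r:\xi_r(\omega^1)<x_i\},\qquad J_i^2=\#\{r:\xi_r(\omega^2)<x_i'\},\qquad i\le l.$$
It suffices to couple the sequences so that all these quantities agree.

Fix $M\ge\kappa$ and let $Z=\{x_i,x_i',y_i':i\le l\}$. Call the connected components of $\bigcup_{z\in Z}[z-M/n,z+M/n]$ *windows*. Each has length between $2M/n$ and $6lM/n$. The points $x_i$ and $x_i'$ lie in the same window. For large $n$, different indices $i$ give different windows.

A rank $r\in R$ is *assigned* to a window if $B_r=1$ and $u_r$ lies in that window. Let $\mathcal F$ record which ranks are assigned to which windows, together with the marks of all unassigned ranks.

For $\omega^1$, the numbers of ranks assigned to the windows are within $o(1)$, in total variation, of independent Poisson variables. Their means lie between $M/C$ and $CM$. For $\omega^2$ the same is true after shifts of at most $l$. Given these numbers, $\mathcal F$ has the same law for both sequences, by exchangeability within $R$. Hence we can make $\mathcal F$ agree except with probability $CM^{-1/2}+o(1)$. The first $k$ marks then agree as well.

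Draw a reference sequence $\omega^0$ from the conditional law of $\omega^1$ given $\mathcal F$. It is an i.i.d. sequence. When $\mathcal F$ agrees, both $\omega^1$ and $\omega^2$ are modifications of $\omega^0$ of the kind allowed in Lemma 5.3, with $D=6lM$ and with $R'$ the set of assigned ranks.

Let $N_i$ be the number of ranks assigned to the window of $x_i$. Given $\omega^0$, the values $u_r$ in a window are independent with density proportional to $w$, apart from the special values in $\omega^2$. Except on an event of probability $o(1)$, formula (5.4) therefore gives
$$J_i^1=b_i+\operatorname{Bin}(N_i,q_i),\qquad J_i^2=b_i'+\operatorname{Bin}(N_i-d_i,q_i').$$
In each of the two sequences, the binomial variables are conditionally independent for different $i$. Here $0\le d_i\le l$, and $b_i,b_i'$ are functions of $\omega^0$. The numbers $q_i$ and $q_i'$ are the fractions of the $w$-mass of the window below $x_i$ and $x_i'$. Thus
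$$C^{-1}\le q_i\le1-C^{-1},\qquad|q_i-q_i'|\le C\kappa/M.$$
Moreover,
$$|b_i-b_i'|\le l+\#\{r:\xi_r(\omega^0)\in[x_i',x_i]\},$$
and the right-hand side has mean at most $C\kappa$ by Lemma 5.1.

For a binomial law with $N$ trials and success probability bounded away from 0 and 1, a unit shift or the removal of one trial costs $O(N^{-1/2})$ in total variation. Changing $q$ to $q'$ costs $O(N^{1/2}|q-q'|)$. All $N_i$ are of order $M$, except with probability $O(1/M)$. A conditional maximal coupling therefore makes $J^1=J^2$ except with probability $C\kappa M^{-1/2}+o(1)$. Letting $T\to\infty$ and then $M\to\infty$ proves (ii).

Steps (i) and (ii), together with (5.6), bound the upper limit of the distance in the lemma by $C\kappa^{-1/2}$. Since $\kappa$ is arbitrary, the lemma follows. $\square$

*From cycles to a path.* Realize the chain as $X_t=f_{\omega_t}(X_{t-1})$, and let $\mathcal P_T$ be the law of the configuration $\{(X_{t-1},V(\omega_t))\}_{t\le T}$.

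For signed measures on configurations, let $*$ denote convolution with respect to union. A subscript $l$ denotes restriction to configurations of size $l$, and $\|\cdot\|$ is the variation norm. Power series in $*$ are understood size by size, so that all sums are finite.

Call a law *elementary* if it belongs to a union of independent pieces of fixed lengths of the following kinds:

- a path started at $X_0$;
- a path started with density $\nu=w/\int w$;
- any number of *loops*, that is, solutions of (2.1) with i.i.d. marks and a single cycle.

**Lemma 5.5.** *There are signed measures $\Phi_l$ on configurations of size $l$, and constants $C$ and $\theta<1$, such that*
$$\Big\|\mathcal P_T-\sum_{l=0}^T\mathcal I_{T-l}*\Phi_l\Big\|\le C\theta^T,\qquad\|\Phi_l\|\le C\theta^l.$$
*Each $|\Phi_l|$ is bounded by a sum of elementary laws, the number of which depends only on $l$.*

*Proof.* A point *regenerates* if its position is in $I$ and its mark has $B=1$. Its innovation is then blank. By (5.2), its successor has position $u$, which has density $\nu$ given $B=1$.

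Let $\mathcal A$ and $\Theta$ be the laws of the configuration up to and including the first regeneration, for the chain started at $X_0$ and from $\nu$, respectively. Let $\mathcal N_l$ and $\mathcal B_l$ be the laws of the first $l\ge0$ points for these two starts, restricted to the event of no regeneration. Decomposing the path at its regenerations gives
$$\sum_l\mathcal P_l=\mathcal N+\mathcal A*\mathcal B*\sum_{j\ge0}\Theta^{*j}.\tag{5.8}$$

Let $\Lambda_l$ be the law of a loop of length $l$, and let $\Lambda_l^{(j)}$ be its restriction to exactly $j$ regenerations. The cycle index formula for uniform permutations gives
$$\sum_n\mathcal I_n=\exp\Big(\sum_{l\ge1}\Lambda_l/l\Big).$$

Let $j\ge1$. By uniqueness in (2.1), a loop regenerates at exactly $j$ prescribed labels if and only if each stretch between consecutive prescribed labels, started at the preceding $u$, regenerates first at its last label. The configuration of a stretch does not involve the value $u$ of its last mark. The stretches therefore factorize, with factors $\Theta$.

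A loop together with a choice of one of its $j$ regenerations corresponds to an ordered sequence of $j$ stretches together with a choice of origin among its $l$ points. Hence
$$j\Lambda_l^{(j)}=l\,(\Theta^{*j})_l .$$
With $\Gamma=\sum_l\Lambda_l^{(0)}/l$, we obtain
$$\sum_n\mathcal I_n=\exp(\Gamma)*\exp\Big(\sum_{j\ge1}\Theta^{*j}/j\Big)=\exp(\Gamma)*\sum_{j\ge0}\Theta^{*j}.\tag{5.9}$$

Put $\Phi=\mathcal A*\mathcal B*\exp(-\Gamma)$. By (5.8) and (5.9),
$$\mathcal P_T=\mathcal N_T+\sum_{l=0}^T\mathcal I_{T-l}*\Phi_l.$$
Expanding the exponential gives the bound by elementary laws. For the norm bounds it suffices to show that $\|\mathcal A_l\|$, $\|\mathcal B_l\|$, $\|\mathcal N_l\|$ and $\|\Gamma_l\|$ decay geometrically, uniformly in $T$.

Let $I^\circ$ be the middle third of $I$, and kill the chain at its first regeneration in $I^\circ$. We have $E_x|X_2|\le\lambda^2|x|+C$. Choose $K$ so that the right-hand side is at most $\lambda|x|$ for $|x|>K$. For $|x|\le K$, the chain is killed within two steps with probability at least some $c_0>0$.

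For small $\rho>0$, the function $g(x)=1+\rho|x|$ then satisfies
$$E_x[g(X_2);\text{ not killed}]\le\theta_0g(x)\quad\text{for all }x,$$
with some $\theta_0<1$. The probability of surviving $l$ steps is thus at most $C(1+|x|)\theta_0^{l/2}$. Since $X_0$ and $\nu$ have bounded first moments, this settles $\mathcal A$, $\mathcal B$ and $\mathcal N$.

Finally, consider a loop $Y_1,\dots,Y_l$ in cyclic order, and the path started at $0$ with the same marks. After $t$ steps they differ by at most $\lambda^t|Y_1|$, and $E|Y_1|\le C$. Outside an event of geometrically small probability, they stay within $1/3$ of each other during the second half of the loop, and the path regenerates in $I^\circ$ during that time. The loop then regenerates too. This settles $\Gamma$. $\square$

*Proof of Theorem 2.1.* Fix $l$, and let $\mu$ be a nonnegative measure bounded by an elementary law of size $l$. Write $\mu(1)$ for its mass. We claim that
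$$\|\mathsf O(\mathcal I_{T-l}*\mu)-\mu(1)\,U^k\|\to0.\tag{5.10}$$

Enumerate the points of the elementary law. Their variables $V(\omega_j)$ are i.i.d. uniform, and their positions have bounded first moments. Any two positions are within $h$ of each other with probability $O(h)$. For two points of one loop this is Lemma 5.1. In the other cases, one of the two positions has a bounded conditional density given the other.

Split $\mu$ according to the set of points with position at most $a$. The remaining points do not affect $\mathsf O$ and can be dropped. After removing a mass that tends to zero as $A\to\infty$, uniformly in $T$, each part satisfies the support conditions of Lemma 5.4. The innovations of each part have a density bounded by 1.

Along any subsequence on which the mass of a part converges, that part is either negligible or, after normalization and an increase of $A$, satisfies all assumptions of Lemma 5.4. A part with no remaining points is covered by (5.6). This proves (5.10).

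By Lemma 5.5 and linearity, (5.10) holds for $\mu=\Phi_l$. Taking total masses in Lemma 5.5 gives, for fixed $l_0$,
$$\Big|\sum_{l\le l_0}\Phi_l(1)-1\Big|\le C\theta^{l_0}.$$
Therefore
$$\limsup_{T\to\infty}\|\mathsf O(\mathcal P_T)-U^k\|\le C\theta^{l_0},$$
and $l_0$ is arbitrary. In particular, the probability that the output contains a blank tends to zero. When it contains none, it equals $(V_{[1]},\dots,V_{[k]})$ by (5.2). $\square$

*Proof of Proposition 2.1.* Consider the event that, for some $i\le\eta T$, the $i$th coordinate is the $i$th smallest. Under $U^T$ its probability tends to $1-e^{-\eta}$, by the Poisson limit for the fixed points of a uniform permutation.

For $(V_{[i]})_{i\le T}$, the event means that, for some $t$ and some $i\le\eta T$, the value $X_{t-1}$ has rank $i$ among $X_0,\dots,X_{T-1}$, and $X_t$ has rank $i$ among $X_1,\dots,X_T$. Among all $T+1$ values, these two then have the ranks $i$ and $i+1$. If $1<t<T$, one of $X_0$ and $X_T$ must moreover have a smaller rank.

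A union bound over $t$ and $i$ bounds the probability by
$$T\cdot\eta T\cdot2T^{-2}\cdot2\eta+o(1)=4\eta^2+o(1).$$
The cases $t=1$ and $t=T$ contribute $O(1/T)$. For $\eta=1/10$ we have $4\eta^2<1-e^{-\eta}$. $\square$

*Proof of Theorem 3.1.* Every subsequence has a further subsequence along which, almost surely, (A4)(i) holds eventually, $\widehat p_\varepsilon\to p_\varepsilon$ uniformly, and $\widehat m\to m$ at all rational points. By the common Lipschitz bound, $\widehat m\to m$ locally uniformly.

Along such a subsequence, the transition densities $\widehat p_\varepsilon(y-\widehat m(x))$ satisfy the assumptions of the second part of Theorem 2.1. This proves (i). Assertion (ii) follows from (i), (2.3) and the triangle inequality. Assertion (iii) follows because the rank vector is uniformly distributed under both product measures. $\square$

*Proof of Lemma 3.1.* The function $\widehat m$ is $L_0$-Lipschitz. Since $m$ is $L_0$-Lipschitz too, for $|x|\le r_T$ we have
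$$|\widehat m(x)-m(x)|\le\sup_{|y|\le r_T}|\widetilde m(y)-m(y)|.$$
Replacing the residuals in $\widehat p_\varepsilon$ by the true innovations changes it uniformly by at most
$$Ch^{-2}T^{-1}\sum_t|\widetilde m(X_{t-1})-m(X_{t-1})|=o_P(1).$$
The estimator based on the true innovations is uniformly consistent in probability, because $p_\varepsilon$ is uniformly continuous, $h\to0$ and $Th^2\to\infty$ (Parzen, 1962). Finally, $\int|x|\widehat p_\varepsilon(x)\,dx\le E|\varepsilon_1|+o_P(1)$. $\square$

*Proof of Corollaries 4.1 and 4.2.* Corollary 4.1 holds with $\delta_T=0$ for i.i.d. errors, so it follows from (2.3). A maximal coupling in (2.3) gives Corollary 4.2(i).

The stationary chain is geometrically absolutely regular by Corollary 2.1 of Franke, Kreiss, Mammen and Neumann (2002). Its empirical process therefore converges weakly (Doukhan, Massart and Rio, 1995). Since the stationary density is positive and continuous,
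$$\max_{\alpha T\le i\le k}|X_{(i)}-F_\pi^{-1}(i/T)|=O_P(T^{-1/2}).$$
Together with the Lipschitz property of $m$, this gives (ii).

Under the assumptions of (iii), the theorem of Komlós, Major and Tusnády (1976) provides $W$ with
$$\max_{j\le k}\Big|\sum_{i\le j}\varepsilon_i'-sW(j)\Big|=O_P(\log T).$$
By the law of large numbers for the chain, $N_T(b)\le k$ with probability tending to one. Since $\sum_t\varepsilon_t1(X_{t-1}\le x)=\sum_{i\le N_T(x)}\varepsilon_{[i]}$, assertion (iii) follows from (i). $\square$

## REFERENCES

- Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* **245**, 493–501.
- Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.* **2**, 1034–1039.
- Burrows, M. and Wheeler, D. J. (1994). A block-sorting lossless data compression algorithm. SRC Research Report 124, Digital Equipment Corporation.
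- Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2025). Yurinskii's coupling for martingales. *Ann. Statist.* **53**.
- Diaconis, P. and Freedman, D. (1999). Iterated random functions. *SIAM Rev.* **41**, 45–76.
- Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. Henri Poincaré* **31**, 393–427.
- Dümbgen, L. and Johns, R. B. (2004). Confidence bands for isotonic median curves using sign tests. *J. Comput. Graph. Statist.* **13**, 519–533.
- Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152.
- Effros, M., Visweswariah, K., Kulkarni, S. R. and Verdú, S. (2002). Universal lossless source coding with the Burrows Wheeler transform. *IEEE Trans. Inform. Theory* **48**, 1061–1081.
- Franke, J., Kreiss, J.-P. and Mammen, E. (2002). Bootstrap of kernel smoothing in nonlinear time series. *Bernoulli* **8**, 1–37.
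- Franke, J., Kreiss, J.-P., Mammen, E. and Neumann, M. H. (2002). Properties of the nonparametric autoregressive bootstrap. *J. Time Ser. Anal.* **23**, 555–585. Numbering refers to the preprint of October 1998.
- Gessel, I. M. and Reutenauer, C. (1993). Counting permutations with given cycle structure and descent set. *J. Combin. Theory Ser. A* **64**, 189–215.
- Grama, I. G. and Neumann, M. H. (2006). Asymptotic equivalence of nonparametric autoregression and nonparametric regression. *Ann. Statist.* **34**, 1701–1732.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Hart, J. D. (1996). Some automated methods of smoothing time-dependent data. *J. Nonparametr. Statist.* **6**, 115–142.
- Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.
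- Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **34**, 33–58.
- Koul, H. L. and Stute, W. (1999). Nonparametric model checks for time series. *Ann. Statist.* **27**, 204–236.
- Le Jan, Y. (2011). *Markov Paths, Loops and Fields. Lecture Notes in Mathematics* **2026**, Springer, Heidelberg.
- Liu, W. and Wu, W. B. (2010). Simultaneous nonparametric inference of time series. *Ann. Statist.* **38**, 2388–2421.
- Neumann, M. H. and Kreiss, J.-P. (1998). Regression-type inference in nonparametric autoregression. *Ann. Statist.* **26**, 1570–1613.
- Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **43**, 309–318.
- Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33**, 1065–1076.
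- Robinson, P. M. (1983). Nonparametric estimators for time series. *J. Time Ser. Anal.* **4**, 185–207.
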